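# A SHORT PROOF OF THE SOLUTION PATH THEOREM FOR THE LASSO-PENALIZED D-TRACE LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Nikahd and Motahari states that the lasso-penalized D-trace estimator of a differential network is continuous and piecewise linear in the regularization parameter, and that an active-set algorithm recovers its path. We give a short proof built on one identity that compares two active sets. The identity covers entering edges, exiting edges and simultaneous events. An example shows that the original update can fail when distinct edges change at the same knot. We therefore prove the algorithm correct as it stands when no such tie occurs, and correct for every input once a least-index step is added. That step acts only where the original output would be wrong.

**Key words and phrases:** Differential network, D-trace loss, linear complementarity, solution path.

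## 1. Introduction

A differential network records how the precision matrix of a graphical model changes between two conditions. Yuan et al. (2017) estimate it by minimizing a lasso-penalized D-trace loss. Nikahd and Motahari (in press) compute this estimator over a whole range of regularization parameters, adapting the lasso homotopy of Osborne et al. (2000) and Efron et al. (2004); see also Rosset and Zhu (2007).

Their Theorem 1 makes three claims: the solution path is continuous, it is piecewise linear with an explicit formula on each segment, and their Algorithm 1 finds the segments. We take these claims from Section S3 of their supplement and Theorem 2.1 of their preprint (Nikahd and Motahari, 2024). Their argument assumes a unique minimizer, obtains continuity from a theorem of parametric optimization, and treats entries and exits separately.

The main difficulty lies in the update. Just below a knot, an entering coefficient must have its assigned sign, and an exiting coefficient must satisfy its gradient bound. We express both requirements as the nonnegativity of a *slack*. For any two active sets, the products of their slacks, summed over the edges on which they differ, equal minus a positive semi-definite quadratic form. If they differ in one edge, the new slack therefore becomes positive as the old one becomes negative. If they differ in several, the same identity rules out cycling.

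Section 2 states the algorithm and the theorem, and Section 3 gives the proof. Section 4 shows that ties require a correction.

### 1.1 Notations

We write $\langle X,Y\rangle=\operatorname{tr}(XY^\top)$ and $\|X\|_1=\sum_{i,j}|X_{ij}|$. The matrix units are $E_{ij}$, and $\triangle$ denotes symmetric difference. A property holds *just below* $\mu$ if it holds on some interval $(\mu-\varepsilon,\mu)$, or for all large arguments when $\mu=\infty$.

## 2. Material and methods

### 2.1 Problem setting

Let $\widehat\Sigma$ and $\widehat\Sigma'$ be positive semi-definite $d\times d$ matrices. For $\lambda>0$, the problem is to minimize

$$
F_\lambda(\Delta)=\tfrac14\big(\langle\widehat\Sigma\Delta,\Delta\widehat\Sigma'\rangle+\langle\widehat\Sigma'\Delta,\Delta\widehat\Sigma\rangle\big)-\langle\Delta,\widehat\Sigma-\widehat\Sigma'\rangle+\lambda\|\Delta\|_1
\tag{2.1}
$$

over $\mathbb R^{d\times d}$. Put

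$$
\Gamma=\tfrac12\big(\widehat\Sigma\otimes\widehat\Sigma'+\widehat\Sigma'\otimes\widehat\Sigma\big),\qquad
\mathbf v=\operatorname{vec}(\widehat\Sigma'-\widehat\Sigma),\qquad
Q(\Delta)=\operatorname{vec}(\Delta)^\top\Gamma\operatorname{vec}(\Delta)\ge0 .
$$

The smooth part of (2.1) is $\frac12Q(\Delta)+\mathbf v^\top\operatorname{vec}(\Delta)$, with gradient

$$
G(\Delta)=\tfrac12\big(\widehat\Sigma\Delta\widehat\Sigma'+\widehat\Sigma'\Delta\widehat\Sigma\big)+\widehat\Sigma'-\widehat\Sigma .
$$

Note that $F_\lambda(\Delta^\top)=F_\lambda(\Delta)$ and $G(\Delta^\top)=G(\Delta)^\top$. The only fact we use from optimization is the subgradient criterion: $\Delta$ minimizes $F_\lambda$ if and only if

$$
|G(\Delta)_{ij}|\le\lambda\ \text{ for all } i,j,
\qquad
G(\Delta)_{ij}=-\lambda\operatorname{sign}(\Delta_{ij})\ \text{ whenever }\Delta_{ij}\ne0 .
\tag{2.2}
$$

### 2.2 Active sets and slacks

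A *signed edge* is a matrix $e=\pm\frac12(E_{ij}+E_{ji})$ with $i\le j$. A *state* is a set $B$ of signed edges containing no pair $e,-e$. It encodes a symmetric active set $\mathcal A$ and a sign vector $\mathbf s$.

The state is *regular* if $\Gamma_{\mathcal A,\mathcal A}$ is invertible, that is, if $Q$ is positive definite on the matrices supported in $\mathcal A$. The empty state is regular. The *candidate* $\Delta^B(\lambda)$ of a regular state is given by

$$
\operatorname{vec}(\Delta^B(\lambda))_{\mathcal A}=-(\Gamma_{\mathcal A,\mathcal A})^{-1}(\mathbf v_{\mathcal A}+\lambda\mathbf s),
\qquad
\operatorname{vec}(\Delta^B(\lambda))_{\mathcal A^c}=0 .
\tag{2.3}
$$

It is the only matrix supported in $\mathcal A$ whose gradient equals $-\lambda\mathbf s$ on $\mathcal A$. Its transpose has the same properties, so it is symmetric. We can thus define affine functions $y^B_e$ and $w^B_e$ of $\lambda$ by

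$$
\Delta^B=\sum_{e\in B}y^B_e\,e,\qquad w^B_e=\lambda+\langle e,G(\Delta^B)\rangle ,
$$

extending $y^B$ by zero. They satisfy

$$
y^B_e=0\quad(e\notin B),\qquad w^B_e=0\quad(e\in B).
\tag{2.4}
$$

The *slack* of $e$ is $\ell^B_e=y^B_e+w^B_e$. The first condition in (2.2) reads $w^B\ge0$, and the second reads $y^B\ge0$. Hence, for $\lambda>0$,

$$
\Delta^B(\lambda)\text{ minimizes }F_\lambda
\iff
\ell^B_e(\lambda)\ge0\text{ for every signed edge }e .
\tag{2.5}
$$

### 2.3 Algorithm

The exit and entry values of Nikahd and Motahari are the zeros of the slacks inside and outside the current state, respectively. Their algorithm therefore reads as follows.

**Algorithm 1.** Fix an active-set bound $c$. Start from $\lambda_0=\infty$ and $B_0=\emptyset$, and repeat for $t=0,1,\dots$

1. *Evaluation.* Let $\lambda_{t+1}$ be the largest zero in $(0,\lambda_t)$ of a nonconstant slack of $B_t$, or $0$ if there is none. The signed edges that attain this zero are the *events* of the knot $\lambda_{t+1}$. Output $\Delta^{B_t}$ between $\lambda_{t+1}$ and $\lambda_t$.
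2. *Update.* Obtain $B_{t+1}$ by *switching* the events: insert those outside $B_t$ and delete those inside it.

Stop, with $T=t+1$, as soon as $\lambda_{t+1}=0$ or a switch produces a state that is not regular or has $|\mathcal A|>c$.

The entries $(i,j)$ and $(j,i)$ move together and form one event. A *tie* is a knot with several events. To handle ties, fix an order on the signed edges and append the following step, which is the least-index rule of Murty (1974). The same stopping conditions apply.

3. *Tie-breaking.* While some slack of $B_{t+1}$ is negative just below $\lambda_{t+1}$, modify $B_{t+1}$ by switching the first such signed edge.

By (2.5), Step 3 acts only when Algorithm 1 is about to output matrices that are not minimizers. It leaves every correct run unchanged.

**Theorem 1.** *Let $\widehat\Sigma$ and $\widehat\Sigma'$ be positive semi-definite.*

*(a) If Algorithm 1 meets no tie, it stops with finitely many values $\infty=\lambda_0>\dots>\lambda_T\ge0$. On $(\lambda_T,\infty)$, the minimizer $\widehat\Delta(\lambda)$ of (2.1) exists, is unique, and is continuous and piecewise linear. It equals $\Delta^{B_t}(\lambda)$ for $\lambda_{t+1}\le\lambda\le\lambda_t$. Inside that segment, its support and signs are exactly those of $B_t$.*

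*(b) With Step 3, the algorithm stops after finitely many switches for every input. Its output is a continuous piecewise linear path of minimizers on $(\lambda_T,\infty)$, and hence equals $\widehat\Delta(\lambda)$ wherever the minimizer is unique.*

*(c) Suppose that (2.1) has a unique minimizer for all $\lambda>\lambda_*$, where $\lambda_*\ge0$. Then $\widehat\Delta$ is continuous on all of $(\lambda_*,\infty)$ and consists of finitely many segments of the form (2.3). Consecutive segments have different active sets.*

## 3. Proof of Theorem 1

Lemma 1 shows that a switch at a knot does not move the solution. Lemma 2 compares two states and determines what happens below the knot. An induction over the segments then gives the correctness of the algorithm. Before the lemmas, we place the argument among earlier ones.

**Relation to earlier path-following proofs.** Mairal and Yu (2012) give a short proof of continuity and piecewise linearity for the lasso by counting sign patterns, and Hobson et al. (2026) argue similarly for the constrained lasso. Our proof of (c) is a version of that argument. Mairal and Yu state the correctness of the update without proof.

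The shortest proof of the update known to us is that of Lei (2017, Theorem 3.2), for a related homotopy without ties. It treats entry and exit separately, each by a block matrix inversion.

Ties have been handled through an auxiliary problem at the knot. Gärtner et al. (2009) run the criss-cross method on a symbolically perturbed complementarity problem. Bringmann et al. (2016) characterize the possible directions by nonnegative least squares. The portfolio paper *cvxcla* (2026) reduces a tie to a complementarity problem with a P-matrix and invokes Murty's termination theorem.

Here Lemma 2 replaces both the block inversions and the auxiliary problem, and no theorem on existence, continuity or termination is invoked. The ingredients are classical. Lemma 2 is the monotonicity relation for positive semi-definite complementarity problems (Cottle et al., 1992). Examining the last index switched in a cycle goes back to Bland (1977); see Klafszky and Terlaky (1989) and Rohn (1990) for finiteness proofs in the complementarity setting. The simplification comes from applying the relation directly to the candidates (2.3), whether or not they are optimal.

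**Lemma 1.** *Let $B$ be regular, let $\mu>0$, and obtain $C$ from $B$ by switching signed edges whose slacks vanish at $\mu$. Then $C$ is a state. If $C$ is regular, it has the same candidate and the same slacks as $B$ at $\mu$.*

*Proof.* At $\mu$, each switched edge has $y^B_e=w^B_e=0$. So $y^B$ vanishes off $C$ and $w^B$ vanishes on $C$. Since $w^B_e+w^B_{-e}=2\mu>0$, the set $C$ contains no opposite pair. Moreover, $\Delta^B(\mu)$ has the support and gradient properties that characterize $\Delta^C(\mu)$. The two candidates, and with them $y$ and $w$, therefore agree at $\mu$. ∎

**Lemma 2.** *For regular states $B$ and $C$, and at every $\lambda$,*

$$
\sum_{e\in B\triangle C}\ell^B_e\,\ell^C_e=-Q(\Delta^B-\Delta^C)\le0 .
\tag{3.1}
$$

*Proof.* We have

$$
Q(\Delta^B-\Delta^C)=\big\langle\Delta^B-\Delta^C,\;G(\Delta^B)-G(\Delta^C)\big\rangle=\sum_e\big(y^B_e-y^C_e\big)\big(w^B_e-w^C_e\big).
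$$

By (2.4), a term equals $-\ell^B_e\ell^C_e$ if $e$ lies in exactly one of the states, and vanishes otherwise. ∎

We now prove the theorem. Let $\mathcal Z$ be the finite set of zeros of nonconstant slacks of regular states. The positive knots decrease strictly and lie in $\mathcal Z$, so there are finitely many of them, with or without Step 3.

**Proof of (a).** We show by induction that all slacks of $B_t$ are positive just below $\lambda_t$, for each $t<T$. For $t=0$ they equal $\lambda+\langle e,G(0)\rangle$, which is positive for large $\lambda$.

*Evaluation phase.* Assume the claim for $B=B_t$, and put $\mu=\lambda_{t+1}$. By the choice of $\mu$, all slacks stay positive on $(\mu,\lambda_t)$. By (2.5), $\Delta^B$ is a minimizer there and at the finite positive endpoints. In the interior it has exactly the support and signs of $B$.

*Update phase.* Suppose the algorithm continues, with $C=B\triangle\{e\}$. By Lemma 1, the two segments meet at $\mu$, and every slack of $C$ other than $\ell^C_e$ is positive at $\mu$, hence near $\mu$.

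For $\lambda<\mu$ we have $\ell^B_e<0$. This slack is the quantity, $y_e$ or $w_e$, that (2.4) sets to zero for $C$, so $\Delta^B\ne\Delta^C$. Their difference is supported in the active set of the larger state, which is regular. Thus (3.1) gives

$$
\ell^B_e\,\ell^C_e=-Q(\Delta^B-\Delta^C)<0 .
$$

Hence $\ell^C_e>0$, which completes the induction.

*Uniqueness.* Given $\lambda>\lambda_T$, take the state of its segment, or the larger adjacent state if $\lambda$ is a knot. Its candidate $\Delta$ satisfies (2.2), with $|G(\Delta)_{ij}|<\lambda$ off its active set $\mathcal A$. Since $\langle G(\Delta),\Delta\rangle=-\lambda\|\Delta\|_1$, every matrix $X$ satisfies

$$
F_\lambda(X)-F_\lambda(\Delta)=\tfrac12Q(X-\Delta)+\sum_{i,j}\big(\lambda|X_{ij}|+G(\Delta)_{ij}X_{ij}\big).
$$

All terms are nonnegative. If they all vanish, then $X$ is supported in $\mathcal A$ and $Q(X-\Delta)=0$, so $X=\Delta$ by regularity. ∎

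**Proof of (b).** We use the same induction with "nonnegative" in place of "positive". The base case and the optimality argument of the evaluation phase are unchanged.

By Lemma 1, Step 2 preserves the candidate and its nonnegative slacks at $\mu=\lambda_{t+1}$, unless the algorithm stops. A slack that is negative just below $\mu$ must then vanish at $\mu$, so Lemma 1 also applies to each switch in Step 3. This gives continuity. If Step 3 finishes without stopping the algorithm, all slacks are nonnegative just below $\mu$, as the induction requires.

Suppose that Step 3 never finishes. Then it runs through a cycle of regular states. Among the signed edges switched in the cycle, let $f$ be the last in the fixed order. It is inserted at some state $B$ of the cycle and deleted at another state $C$. So $f\in B\triangle C$, and every other member of $B\triangle C$ precedes $f$.

The rule selected $f$ at both states. Hence, just below $\mu$, both $\ell^B_f$ and $\ell^C_f$ are negative, while all earlier slacks of both states are nonnegative. The sum in (3.1) is then positive, a contradiction. ∎

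**Proof of (c).** Fix $\lambda>\lambda_*$. By uniqueness, $\widehat\Delta(\lambda)$ is symmetric, so its support and signs define a state $B$. If $B$ were not regular, some $W\ne0$ supported in its active set would have $Q(W)=0$. Then $F_\lambda(\widehat\Delta(\lambda)+\varepsilon W)$ would be affine in $\varepsilon$ near its minimum at $0$, hence constant there, contrary to uniqueness. So $B$ is regular, and (2.2) gives $\widehat\Delta(\lambda)=\Delta^B(\lambda)$.

Cut $(\lambda_*,\infty)$ at the points of $\mathcal Z$. Every slack has constant sign inside each piece. By (2.5), the state found at one interior point gives $\widehat\Delta$ on the whole piece, including the cut points that bound it. Thus $\widehat\Delta$ is continuous and has the form (2.3) on each piece. Adjacent pieces with the same active set also have the same signs, because the gradient at their common endpoint equals $-\lambda\mathbf s$ on that set. Merging such pieces completes the proof. ∎

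**Remark 1.** The proof of (b) also holds if Step 2 switches only some of the events. After a tie, a member of $B_t$ may have an identically zero coefficient. Discarding such members gives the exact support and signs inside the segment. If both covariance estimates are positive definite and $c\ge d^2$, the algorithm in (b) reaches $\lambda_T=0$.

## 4. Necessity of tie-breaking

Section S3 of Nikahd and Motahari allows several variables to be switched at one knot. For the ordinary lasso this is known to cause sign errors (Bringmann et al., 2016). The same happens for the D-trace loss, even with positive definite correlation matrices.

Let $d=6$ and $c=36$. Let $H$ be the adjacency matrix of the graph with the nine edges $\{1,2\}$, $\{1,k\}$ and $\{2,k\}$, $3\le k\le6$. Take

$$
\widehat\Sigma=I+H/3,\qquad \widehat\Sigma'=I .
$$

The distinct eigenvalues of $H$ are $0$, $-1$ and $(1\pm\sqrt{33})/2$, all greater than $-3$. So $\Gamma$ is positive definite, and the minimizer is unique for every $\lambda$.

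Since $G(0)=-H/3$, all nine edges are events at $\lambda_1=1/3$, each with a positive sign. Inserting them gives the candidate $(\frac13-\lambda)D$, where $D$ is supported on the edges and $D+(HD+DH)/6$ equals $1$ there. By symmetry, $D$ has one value $h$ on $\{1,2\}$ and one value $g$ on the other edges, with

$$
h+\tfrac43g=1,\qquad g+\tfrac16(g+h)=1 .
$$

Thus $g=15/17$ and $h=-3/17$. For every $0<\lambda<1/3$, the $(1,2)$ entry of the candidate is negative while the corresponding gradient entry is $-\lambda$. This violates (2.2), so the hypothesis on ties cannot be dropped from Theorem 1(a).

Step 3 repairs the example with one switch, which deletes $\{1,2\}$. The remaining eight edges then have $g=6/7$, and the deleted edge has the positive slack $(\frac13-\lambda)/7$.

## References

Bland, R. G. (1977). New finite pivoting rules for the simplex method. *Mathematics of Operations Research 2*(2), 103–107.

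Bringmann, B., D. Cremers, F. Krahmer, and M. Möller (2016). The homotopy method revisited: Computing solution paths of $\ell_1$-regularized problems. arXiv:1605.00071.

Cottle, R. W., J.-S. Pang, and R. E. Stone (1992). *The Linear Complementarity Problem*. Academic Press.

*cvxcla: an operator-based critical line algorithm for the exact mean-variance frontier* (2026). arXiv:2612.22982.

Efron, B., T. Hastie, I. Johnstone, and R. Tibshirani (2004). Least angle regression. *The Annals of Statistics 32*(2), 407–499.

Gärtner, B., J. Giesen, M. Jaggi, and T. Welsch (2009). A combinatorial algorithm to compute regularization paths. arXiv:0903.4856.

Hobson, M., L. Butcher, and L. Lentati (2026). CLASSO: a practical primal path-following algorithm for the constrained LASSO. arXiv:2610.17024.

Klafszky, E. and T. Terlaky (1989). Some generalizations of the criss-cross method for the linear complementarity problem of oriented matroids. *Combinatorica 9*, 189–198.

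Lei, J. (2017). Fast exact conformalization of lasso using piecewise linear homotopy. arXiv:1708.00427.

Mairal, J. and B. Yu (2012). Complexity analysis of the lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning*. arXiv:1205.0079.

Murty, K. G. (1974). Note on a Bard-type scheme for solving the complementarity problem. *Opsearch 11*, 123–130.

Nikahd, M. and S. A. Motahari (2024). Efficient learning of differential network in multi-source non-paranormal graphical models. arXiv:2410.02496.

Nikahd, M. and S. A. Motahari (in press). Efficient learning of sparse differential networks in multi-source non-paranormal models, with supplementary material. *Statistica Sinica*. doi:10.5705/ss.202025.0275.

Osborne, M. R., B. Presnell, and B. A. Turlach (2000). A new approach to variable selection in least squares problems. *IMA Journal of Numerical Analysis 20*(3), 389–403.

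Rohn, J. (1990). A short proof of finiteness of Murty's principal pivoting algorithm. *Mathematical Programming 46*, 255–256.

Rosset, S. and J. Zhu (2007). Piecewise linear regularized solution paths. *The Annals of Statistics 35*(3), 1012–1030.

Yuan, H., R. Xi, C. Chen, and M. Deng (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika 104*(4), 755–770.
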